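# IMPROVED PIVOT BOUNDS FOR THE NETWORK AUGMENTING PATH BASIS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives deterministic rules for choosing the incoming arc in the network augmenting path (strongly feasible) basis algorithm. The rules never read a flow, capacity, or requirement. Consider a transshipment problem with $n$ nodes, $m$ arcs, and a finite optimum. For integer costs of magnitude at most $C$, one rule takes $O((n^2+m)\log^3m\,\log nC)$ pivots if the capacities are finite and within a constant ratio. It takes $O(n^2\log^3m\,\log nC)$ pivots if the problem is uncapacitated. Orlin's bound for these problems is $O(nm\log nC)$. For arbitrary real data, Orlin's bound of $O(nm^2\log n)$ is reduced to $O(nm^2)$. For integer costs, a polynomial rule that remembers nothing except the current basis is also given.

## 1. INTRODUCTION

Barr, Elam, Glover, and Klingman [3] proved that the primal simplex method, when confined to network augmenting path (NAP) bases, is finite for every choice of profitable incoming arcs. Cunningham [6] obtained this result independently. The present paper keeps their bases and their outgoing arc rule, and bounds the total number of pivots, degenerate ones included.

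Some control of the incoming arc is necessary. Zadeh [18] constructed exponentially long pivot sequences, and Cunningham [7] showed that even a run of degenerate pivots on NAP bases can be exponential. The rules of [2, 7, 12] shorten such runs but do not give a polynomial total for general transshipment problems. Tarjan [16] and Goldfarb and Hao [9] obtained polynomial totals by permitting pivots that increase the cost. Ahuja and Orlin [1] obtained $O(n^2\log C)$ pivots for assignment and shortest path problems, and $O(nmU\log C)$ for integer capacities at most $U$.

The closest earlier result is Orlin's premultiplier algorithm [13]. It takes $O(nm\min\{\log nC,\ m\log n\})$ pivots on profitable arcs, which appears to be the best published bound for the problems in Table I.

**Table I. Total Number of Pivots**

| Problem | Costs | Bound of [13] | This paper |
|---|---|---|---|
| Uncapacitated | integer | $O(nm\log nC)$ | $O(n^2\log^3m\,\log nC)$ |
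| Uncapacitated $n_1\times n_2$ transportation, $n_1\le n_2$ | integer | $O(n_1n_2^2\log nC)$ | $O(n_1n_2\log^3m\,\log nC)$ |
| Finite capacities within a constant ratio | integer | $O(nm\log nC)$ | $O((n^2+m)\log^3m\,\log nC)$ |
| Uncapacitated | real | $O(nm^2\log n)$ | $O(n^2m\log^3m)$ |
| Arbitrary capacities | real | $O(nm^2\log n)$ | $O(nm^2)$ |

On dense networks the first four lines save a factor of $n$, up to logarithms. The algorithm behind these bounds has the following properties:

(1) It starts from any NAP basis and performs only ordinary NAP pivots. Requirements may be arbitrary real numbers.

(2) The incoming arc is selected from the costs, the basis tree, the lower or upper status of the nonbasic arcs, and a few labels per node.

(3) The $O(nm^2)$ bound holds for every choice within a set of admissible arcs. The other bounds use a tie-breaking rule that spreads incoming arcs over their head nodes.

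Several ideas are borrowed. Premultipliers and their scaling are due to Orlin [13], and Remark 3 and Lemmas 1 and 2 adapt his analysis. Remarks 1 and 2 adapt the price argument of Goldberg and Tarjan [8]. Choosing arcs so that few are invalidated by each relabeling is the subject of a maximum flow game of Cheriyan and Hagerup [5], for which deterministic load balancing strategies appear in [11, 14]. Charging work to many arcs at once, as in Theorem 1, has precedents in [10, 15].

The contributions here are the reduction of pivot counting to such a game, a direct analysis of the least loaded choice, a restarting schedule with only $O(m)$ rounds, and the rule without memory.

## 2. BACKGROUND

The capacitated transshipment problem on a connected, loopless network $G(N,A)$ is:

$$\text{Minimize}\quad\sum_{(i,j)\in A}c_{ij}x_{ij}$$

$$\text{Subject to:}\quad\sum_{(i,k)\in A}x_{ik}-\sum_{(k,j)\in A}x_{kj}=b_k\quad(k\in N),\qquad 0\le x_{ij}\le u_{ij}.$$

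Here $n=|N|$, $m=|A|\ge2$, and $0<u_{ij}\le\infty$. An optimal solution is assumed to exist. Artificial arcs, if any, count as arcs of the network. When costs are integers, $C\ge1$ bounds their magnitudes. Three more parameters are used:

- $m_f$ is the number of arcs of finite capacity.
- $V=\sum u_{ij}/\min u_{ij}$ if all capacities are finite, and $V=\infty$ otherwise.
- $\ell\le n-1$ is a given integer bound on the number of arcs in a simple path, ignoring directions. One can always take $\ell=n-1$.

### Moves and Labels

Each arc $(i,j)$ supplies two *moves*: $i\to j$, which increases its flow at cost $c_{ij}$, and $j\to i$, which decreases its flow at cost $-c_{ij}$. A move has *room* if a positive change in its direction respects the bounds of its arc.

Fix a feasible basis. A move is *available* if it has room and its arc is nonbasic. It is *open* if it is available or its arc is basic. Every move with room is therefore open.

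For node labels $y$ and a move $a=i\to j$, write

$$c^y(a)=c(a)-y_i+y_j,\qquad \operatorname{sp}(y)=\max_i y_i-\min_i y_i.$$

Let $d_i$ be the cost of the tree path from $i$ to the root. Then $c^d$ is the usual reduced cost, and an available move is *profitable* if $c^d(a)<0$. Its *cycle* consists of $a$ and the tree path from its head to its tail. Let $\Delta$ be the maximum of $-c^d(a)$ over open moves. The basis is optimal when $\Delta=0$.

### NAP Bases

A feasible basis is a *NAP basis* if every tree move toward the root has room. The following result is taken from [3, Theorems 3 and 4] and [6].

*For every profitable incoming arc, the outgoing arc rule of [3] selects a blocking arc that yields another NAP basis with the same root. Every sequence of such pivots is finite.*

All bases below are NAP bases with one fixed root, and all pivots use this rule. By the quoted result, an optimal NAP basis $B^*$ exists. Let $x^*$ and $d^*$ be its flows and labels, and put $c^*=c^{d^*}$. For any basis put

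$$\Gamma=\operatorname{sp}(d-d^*).$$

The basis $B^*$ and the number $\Gamma$ are used only in the analysis.

A *guide* of a basis $B$ is a move that is open in $B$ and whose reverse is open in $B^*$. A guide $a=i\to j$ has $c^*(a)\le0$. Hence, for any labels $y$ and $e=y-d^*$,

$$e_i-e_j=c^*(a)-c^y(a)\le-c^y(a).\tag{1}$$

**Remark 1:** The guides of a NAP basis form a strongly connected graph on $N$.

**Proof:** Let $x$ be the flow of $B$, and let $S$ be a nonempty proper subset of $N$. It suffices to find a guide leaving $S$. If $x$ and $x^*$ differ on an arc of the cut, the circulation $x^*-x$ sends flow along some move leaving $S$. That move has room in $x$, and its reverse has room in $x^*$.

Suppose that the two flows agree on the cut. If the root is outside $S$, some tree move of $B^*$ toward the root leaves $S$. It has room in $x^*$, hence in $x$, and so is a guide. If the root is in $S$, some tree move of $B$ toward the root enters $S$. It has room in $x$, hence in $x^*$, and so its reverse is a guide. ∎

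**Remark 2:** Suppose that $c^y(a)\ge-\varepsilon$ for every open move. Then

$$\operatorname{sp}(y-d^*)\le\ell\varepsilon,\qquad\Gamma\le2\ell\varepsilon,\qquad\Delta\le2\ell\varepsilon.$$

**Proof:** The first bound follows by summing (1) along a simple path of guides. Both moves of a basic arc are open, so $y-d$ changes by at most $\varepsilon$ across it. Thus $\operatorname{sp}(y-d)\le\ell\varepsilon$, which gives the other two bounds. ∎

In particular, the choice $y=d$ gives $\Gamma\le\ell\Delta$.

## 3. PHASE DEFINITION AND CONSTRUCTION

### Fundamental Definitions

Labels $y$ are *premultipliers* with *center* $r$ if every tree move toward $r$ has $c^y\le0$. The center may move from pivot to pivot and is unrelated to the root. Put $h=y-d$, and let $R$ be the set of nodes at which $h$ is smallest. For $a=i\to j$,

$$c^y(a)=c^d(a)-h_i+h_j.\tag{2}$$

**Remark 3:** Let $y$ be premultipliers.

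(a) Every node of $R$ is a center, and every basic move with tail in $R$ has $c^y\ge0$. Both facts persist when $y$ is raised uniformly on $R$, up to the point at which another node joins $R$.

(b) Let $a$ be available, with tail in $R$ and $c^y(a)<0$. Then $a$ is profitable, and every move of its cycle has $c^y\le0$.

(c) After a pivot on such a move, $y$ are still premultipliers. The only newly open move is the reverse of $a$. The move $a$ is no longer available, and no move with $c^y<0$ has become available.

**Proof:** By (2), $r$ is a center exactly when $h$ is nondecreasing along tree paths leading away from $r$. Thus $R$ is a subtree containing $r$, and any of its nodes is a center. Raising $R$ replaces $h$ by its maximum with a constant, which preserves this monotonicity. With (2), this proves (a).

Part (b) follows from (2) and from taking the tail of $a$ as the center.

The tree moves toward this center, together with $a$, give every node exactly one move leaving it. The pivot deletes a move $k\to k'$ of the cycle. The remaining moves form a tree directed toward $k$, so $k$ is a new center. The deleted move is blocking, so the only newly available move is $k'\to k$, which has $c^y\ge0$. Both moves of every old basic arc were already open. This proves (c). ∎

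Given a *tolerance* $\eta>0$ and base labels $y^0$, define the *level* of a node, its rounded label, and the *grade* of a move by

$$\lambda_i=\lfloor(y_i-y_i^0)/\eta\rfloor,\qquad z_i=y_i^0+\eta\lambda_i,\qquad g(a)=\lfloor-c^z(a)/\eta\rfloor.$$

The grade of $i\to j$ equals a constant plus $\lambda_i-\lambda_j$. Also,

$$|c^y(a)-c^z(a)|<\eta.\tag{3}$$

A move is *admissible* if it is available, its tail is in $R$, and its grade is at least 2. By (3), a move of grade at least 2 has $c^y<-\eta$. Remark 3 therefore applies to every admissible move.

### Performing a Phase

A *phase* starts from a nonoptimal basis and a tolerance $\eta\ge\Delta/(12\ell)$. It sets $y=d$, so that $y$ are premultipliers, and leaves all nodes unmarked. The phase consists of one or more *rounds*. Each round sets $y^0=y$ and repeats the following steps, with $R$ always taken from the current $y$ and $d$.

**Step 1:** While an admissible move exists, pivot on one.

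**Step 2:** Mark the nodes of $R$. If all nodes are marked, end the phase.

**Step 3:** Raise $y$ uniformly on $R$ until a node joins $R$ or some level increases. If a level reaches $27\ell$, double $\eta$ and begin a new round, keeping the labels and marks.

The *load* of node $j$ is the number of pivots made in the current round, at the present level of $j$, on moves with head $j$. The *balanced choice* in Step 1 is as follows. Select any node with an admissible move. Among its admissible moves of largest grade, select one whose head has least load.

**Lemma 1:** Let $\Delta$ and $\Gamma$ refer to the first basis of a phase, and let $\eta$ be the current tolerance.

(a) An open move has $c^y\ge-3\eta$ if its tail is marked, and $c^y\ge-\Delta$ otherwise.

(b) A round can end by doubling only if $24\ell\eta\le\Gamma$.

(c) At the end of the phase, the new values of $\Delta$ and $\Gamma$ are at most $6\ell\eta$.

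**Proof:** Part (a) holds initially and survives a doubling. A pivot opens only a move with $c^y>0$, and raising the head of a move only increases $c^y$. It remains to consider a tail $i\in R$ during Steps 2 and 3. Its basic moves have $c^y\ge0$. Its available moves have $c^z>-2\eta$, with $z$ taken before the raise. Since the raise keeps $y_i\le z_i+\eta$, these moves keep $c^y\ge-3\eta$.

For (b), let $d^0$ be the labels at the start of the phase, and consider any node $i$ just after a raise. Some node is still unmarked. Follow a simple path of guides from $i$ to the first unmarked node $w$. By (1) and (a),

$$y_i-d_i^*\le y_w-d_w^*+3\ell\eta.$$

Node $w$ has not been raised, so $y_w=d_w^0$. Hence $y_i-d_i^0\le\Gamma+3\ell\eta$. If $i$ has reached level $27\ell$, the left side is at least $27\ell\eta$.

Part (c) is Remark 2 with $\varepsilon=3\eta$. ∎

## 4. IMPORTANT PROPERTIES OF PHASES AND THE SCALED NAP ALGORITHM

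Call a pivot on $i\to j$ *saturating* if its arc is nonbasic again, possibly at once, before the level of $j$ changes or the round ends. Let $F$ be the number of saturating pivots in a round.

**Lemma 2:** For any admissible choices, a round has at most $54\ell m$ pivots. The arc of a saturating pivot passes from one of its bounds to the other, and $F\le54\ell m_f$.

**Proof:** After a pivot on $a=i\to j$, the grade of $a$ stays at least 2 as long as $\lambda_j$ is unchanged. By Remark 3(c), $a$ cannot become available during that time. Each of the $2m$ moves therefore enters at most once for each of the $27\ell$ levels of its head.

If the arc becomes nonbasic while $a$ is unavailable, it lies at the opposite bound. Its capacity is then finite, and only $2m_f$ moves belong to such arcs. ∎

Between pivots, every raise increases a level or enlarges $R$. Thus every round is finite, and by Lemma 1(b) so is every phase.

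The balanced choice improves this count because, after a nonsaturating pivot, the tail must wait until the head changes level. The following lemma isolates the combinatorial argument.

**Lemma 3:** Items $1,\dots,P$ are placed, in this order, into at most $Q$ bins, where $Q\ge2$. The items are also partitioned into at most $Q$ increasing sequences. Let the *rank* $k(s)$ be the position of item $s$ within its bin. Suppose that whenever $s<t$ are consecutive in a sequence,

(i) the bin of $s$ receives no item numbered $t$ or higher, and

(ii) the bin of $t$ receives at least $k(s)-1$ items before item $s$.

Then $P=O(Q\log^3Q)$.

**Proof:** By (i), a sequence uses each bin at most once. Hence ranks are at most $Q$, and $P\le Q^2$. By (ii), ranks are nondecreasing along a sequence. Assume $P\ge2$, and put $\Lambda=\log_2P$ and $\gamma=1/(2\Lambda)$.

Call $t$ *close* if it has a predecessor $s$ in its sequence and $k(s)-1\ge(1-\gamma)k(t)$. Let $D$ be the number of other items. Of these, at most $Q$ begin a sequence and at most $4\Lambda Q$ have rank at most $4\Lambda$. Each remaining one satisfies

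$$k(s)<(1-\gamma)k(t)+1<\Bigl(1-\frac1{4\Lambda}\Bigr)k(t).$$

This can occur at most $4\Lambda\ln Q$ times in one sequence. Thus $D=O(Q\log^2Q)$.

To count the close items, define

$$\alpha(s)=1+(\text{last item in the bin of }s)-s,\qquad f(s)=\log_2\alpha(s).$$

Then $0\le f\le\Lambda$, and $f$ decreases along each bin. Let $t$ be close, with predecessor $s$, and let $s'$ be the item of rank $k(s)-1\ge1$ in the bin of $t$. By (ii), $s'<s$. By (i), $\alpha(s)\le t-s$. Therefore

$$\alpha(s')=\alpha(t)+t-s'\ge\alpha(t)+\alpha(s)\ge2\sqrt{\alpha(s)\alpha(t)},$$

and so

$$f(s')-f(t)\ge1+\tfrac12\bigl(f(s)-f(t)\bigr).\tag{4}$$

Sum (4) over all close $t$. In a bin with $K$ items, each left side is a sum of drops of $f$ between consecutive ranks, and $k(t)-k(s')\le\gamma K$. Each drop is therefore counted at most $\gamma K$ times. The drops total at most $\Lambda$, so the bin contributes at most $K/2$. The left sides thus total at most $P/2$.

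On the right, the terms $\tfrac12(f(s)-f(t))$ telescope to at least $-\Lambda/2$ over each maximal run of close items in a sequence. Each run follows an item that is not close, so there are at most $D$ runs. Hence $P/2\ge P-D-\Lambda D/2$, which gives $P\le(\Lambda+2)D$. ∎

**Lemma 4:** With the balanced choice, a round has $O((\ell n+F)\log^3m)$ pivots.

**Proof:** The items are the pivots. A pivot with head $j$ goes into the bin $(j,\lambda_j)$, so there are at most $27\ell n$ bins. The rank of a pivot is one more than the load of its head just before it.

Consider two pivots $s<t$ with the same tail $i$ and the same value of $\lambda_i$. Let $a'$ be the move entering at $t$. Between the two pivots its grade can only fall, so it is at least 2 throughout. By Remark 3(c), $a'$ was already available at $s$, and hence was admissible at $s$. Since the balanced choice takes a largest grade, the grade of pivot $t$ is at most that of pivot $s$. If the two are equal, then $a'$ was among the moves of largest grade at $s$, and its head has not changed level since.

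Now list the pivots with tail $i$ in order. Cut the list after every saturating pivot and wherever the pair $(\lambda_i,\text{grade})$ changes. By the preceding paragraph, each pair occupies a consecutive stretch of the list.

If $\lambda_i\ge1$, then $i$ is marked, and Lemma 1(a) and (3) restrict the grade to 2 or 3. If $\lambda_i=0$, they restrict it to at most $12\ell$, because $\Delta\le12\ell\eta$. Thus at most $66\ell$ pairs occur for each tail, and the cuts produce at most $Q=66\ell n+F$ sequences in all.

Let $s<t$ be consecutive in a sequence, and let $a=i\to j$ enter at $s$. This pivot is not saturating. While $\lambda_j$ is unchanged, $a$ therefore remains basic with $c^y(a)<0$, and so $i\notin R$. Since $i\in R$ at $t$, the level of $j$ has changed by then. This is condition (i).

The move entering at $t$ was a candidate of largest grade at $s$, and its head was then at the same level. The load of that head was at least the load of $j$, namely $k(s)-1$. This is condition (ii).

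Finally, $\log Q=O(\log m)$ by Lemma 2, and Lemma 3 applies. ∎

### Scaled NAP Algorithm

The algorithm can now be stated.

(1) Start with any NAP basis.

(2) If $\Delta=0$, stop.

(3) Choose the starting tolerance by one of two schedules, fixed for the whole run:

- *Restarting:* $\eta=\Delta/(12\ell)$.
- *Halving:* $\eta=\Delta$ in the first phase, and thereafter half the final tolerance of the preceding phase.

(4) Perform a phase and return to (2).

Lemma 1(c) shows that the halving schedule also meets the requirement $\eta\ge\Delta/(12\ell)$.

**Theorem 1:** For real costs, the restarting schedule reaches an optimal basis in at most $20m$ rounds. It takes $O(\ell m^2)$ pivots for any admissible choices, and $O(\ell m(n+m_f)\log^3m)$ pivots with the balanced choice.

**Proof:** Consider a phase with $J$ rounds. Put $M=\max\{\Delta,\Gamma\}$, measured at its start. Then

$$2^{J-1}\le M/\Delta.$$

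This is immediate for $J=1$, and otherwise is Lemma 1(b) applied to the next to last round. The final tolerance is therefore at most $M/(12\ell)$. By Lemma 1(c), every phase reduces $M$ by at least half. Also, $J\le2\cdot2^{(J-1)/2}\le2\sqrt{M/\Delta}$.

For this phase, give an arc the weight $\sqrt{|c^*_{ij}|/M}$ if $|c^*_{ij}|\le2M$, and weight zero otherwise. It will be shown that the total weight $W$ satisfies

$$W\ge\tfrac12\sqrt{M/\Delta}.\tag{5}$$

If $\Gamma\le\Delta/2$, then $M=\Delta$. A move with $c^d=-\Delta$ has $\Delta/2\le|c^*|\le3\Delta/2$, and its arc alone gives (5).

Otherwise $M\le2\Gamma$. Sort the nodes by $e=d-d^*$, and let $\delta_1,\dots,\delta_{n-1}$ be the consecutive gaps. They sum to $\Gamma$. By Remark 1 a guide crosses each gap downward, so (1) gives $\delta_k\le\Delta$.

Any $q$ gaps divide the nodes into $q+1$ nonempty blocks, so at least $q$ tree arcs cross one or more of these gaps. By Hall's theorem, the gaps can be assigned distinct tree arcs that cross them. A tree arc has $|c^*_{ij}|=|e_i-e_j|$, which lies between its assigned gap and $\Gamma$. Consequently

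$$W\ge\sum_k\sqrt{\delta_k/M}\ge\frac{\Gamma}{\sqrt{\Delta M}}\ge\tfrac12\sqrt{M/\Delta}.$$

This proves (5), and hence $J\le4W$. The positive weights of a fixed arc grow by a factor of at least $\sqrt2$ from phase to phase and never exceed $\sqrt2$. Their sum is less than 5. There are thus at most $20m$ rounds, and Lemmas 2 and 4 give the pivot bounds. ∎

The main result is the following.

**Theorem 2:** For integer costs, the halving schedule reaches an optimal basis in $O(\ell m\log nC)$ pivots for any admissible choices. With the balanced choice, the number of pivots is also

$$O\bigl((\ell n+\min\{\ell m_f,V\})\log^3m\,\log nC\bigr).$$

**Proof:** Every phase starts with $\Gamma\le12\ell\eta$. For the first phase this follows from $\Gamma\le\ell\Delta$, and for later phases from Lemma 1(c). By Lemma 1(b), each phase is a single round.

Initially $\Delta\le nC$. After a phase, $\Delta$ is an integer no larger than $6\ell\eta$. Hence there are $O(\log nC)$ phases. In view of Lemmas 2 and 4, it remains to show that $F\le6V$ when all capacities are finite.

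At the start of a phase, some labels satisfy $c^y\ge-6\eta$ on all open moves. One may take $d$ in the first phase, and the final labels of the preceding phase thereafter. The circulation $x^*-x$ uses only open moves, and uses each by at most the capacity of its arc. The cost can therefore fall by at most $6\eta\sum u_{ij}$ during the phase.

A pivot with flow change $\theta$ lowers the cost by the sum of $-\theta c^y(a)$ over its cycle. All these terms are nonnegative by Remark 3(b). The arc of a saturating pivot moves through its entire capacity, in the incoming direction, while that move has $c^y<-\eta$. Different saturating pivots account for different terms. Thus the cost falls by at least $F\eta\min u_{ij}$, and $F\le6V$. ∎

Table I follows from Theorems 1 and 2. An uncapacitated problem has $m_f=0$, a transportation problem also permits $\ell\le2n_1$, and capacities within a constant ratio give $V=O(m)$.

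### A Rule Without Memory

The preceding rules, like that of [13], carry labels from one pivot to the next. For a fixed linear program, memory can in principle be removed by means of a shortest path arborescence on the vertices [4], but this does not give an efficient rule. Here it can be removed efficiently, at the price of a larger pivot bound.

**Theorem 3:** For integer costs, there is a deterministic incoming arc rule, computable in polynomial time, that depends only on the network, the costs, the current tree, and the status of the nonbasic arcs. For all requirements and capacities, it leads from any NAP basis to an optimal one in $O(n\ell m\min\{\log nC,\ m\log n\})$ pivots.

**Proof:** Number the nodes $1,\dots,n$. Write an integer $\sigma\ge0$ as $kn+w-1$ with $1\le w\le n$, and put $\eta=nC2^{-k}$. A *$\sigma$-certificate* for a basis is a vector $y$ of premultipliers such that every open move with tail $i$ has

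$$c^y\ge-3\eta\quad\text{if }i<w,\qquad c^y\ge-6\eta\quad\text{if }i\ge w.$$

Passing from $\sigma$ to $\sigma+1$ tightens only the condition at $w$. The vector $d$ is a $0$-certificate. By Remark 2, a certificate implies $\Delta\le12\ell\eta$. Thus a nonoptimal basis $B$ has a largest certified value $\sigma$, and $\sigma=O(n\log nC)$.

Fix this value and normalize $y_w=0$. For a given center $r$, the certificates are the solutions of a system of difference constraints, and they are bounded by Remark 2. If there are any, a shortest path computation gives the componentwise greatest one, $y^r$. Define levels and grades with $y^0=0$, and put

$$\Phi(B,y)=\sum_{\text{all moves }i\to j}\lambda_j+\#\{\text{unavailable moves of grade at least }2\}.$$

The rule selects $r$ to maximize $\Phi(B,y^r)$ and pivots on a move that is admissible for $y=y^r$. Ties are broken by index. All of this takes polynomially many shortest path computations.

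To see that an admissible move exists, first suppose $w\in R$. Since $y$ is not a $(\sigma+1)$-certificate, some open move with tail $w$ has $c^y<-3\eta$. It is available by Remark 3(a). If instead $w\notin R$, some available move with tail in $R$ has $c^y\le-3\eta$, because otherwise a small raise of $R$ would contradict the maximality of $y^r$. In both cases (3) makes the move admissible.

By Remark 3(c), $y$ remains a $\sigma$-certificate for the next basis $B'$, and $\Phi(B',y)\ge\Phi(B,y)+1$. Moreover, $\Phi$ is nondecreasing in $y$. Indeed, increasing $\lambda_j$ by one adds one to the sum for each move with head $j$, and removes at most those moves from the count. Every pivot therefore reaches optimality, increases $\sigma$, or increases $\max_r\Phi(B,y^r)$ with $\sigma$ unchanged.

For fixed $\sigma$, Remark 2 gives $|y_i-(d_i^*-d_w^*)|\le6\ell\eta$. Thus $\Phi$ lies in an interval of length $O(\ell m)$, and each value of $k$ accounts for $O(n\ell m)$ pivots.

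There are $O(\log nC)$ values of $k$. For the other bound, a pivot cycle has cost less than $-\eta$, so one of its moves has $c^*<-\eta/n$. This move is open, so $c^*\ge-6\eta-6\ell\eta\ge-6n\eta$. A fixed arc satisfies these two inequalities for only $O(\log n)$ values of $k$. Pivots therefore occur for only $O(m\log n)$ values of $k$. ∎

## 5. COMPUTATIONAL CONSIDERATIONS

The scaled algorithm adds a label, a base label, a level, a mark, and a load to each node. The basis exchange is that of [3].

Raises do not dominate the work. A raise either increases a level, which occurs at most $27\ell n$ times in a round, or brings $c^y$ to zero on a basic arc. For the rest of the phase, such an arc keeps $c^y=0$ while it is basic. Since all basic arcs begin a phase with $c^y=0$, raises of the second kind are no more numerous than pivots.

The grades that matter lie between 2 and $12\ell$ and can be found by binary search. A direct implementation thus uses $O(m\log n)$ arithmetic operations and comparisons per pivot or raise.

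The improvements proved here concern the number of pivots. No improvement is claimed over the running time of Tarjan's implementation [17] of Orlin's algorithm, and no computational tests have been made. When most arcs have finite capacities of widely different sizes, the pivot bound of [13] is improved only by the removal of $\log n$ from its strongly polynomial form. By Lemma 4, a better bound on saturating pivots would extend the near-quadratic result to more of these problems.

## REFERENCES

1. R. Ahuja and J. Orlin, "The Scaling Network Simplex Algorithm," *Operations Research* 40 (1992), S5-S13.
2. R. Ahuja, J. Orlin, P. Sharma, and P. Sokkalingam, "A Network Simplex Algorithm with O(n) Consecutive Degenerate Pivots," *Operations Research Letters* 30 (2002), 141-148.
3. R. Barr, J. Elam, F. Glover, and D. Klingman, "A Network Augmenting Path Basis Algorithm for Transshipment Problems," Research Report CCS 272, Center for Cybernetic Studies, The University of Texas at Austin (1978).
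4. A. Black, J. De Loera, N. Lütjeharms, and R. Sanyal, "The Polyhedral Geometry of Pivot Rules and Monotone Paths," arXiv:2201.05134 (2022).
5. J. Cheriyan and T. Hagerup, "A Randomized Maximum-Flow Algorithm," *SIAM Journal on Computing* 24 (1995), 203-226.
6. W. Cunningham, "A Network Simplex Method," *Mathematical Programming* 11 (1976), 105-116.
7. W. Cunningham, "Theoretical Properties of the Network Simplex Method," *Mathematics of Operations Research* 4 (1979), 196-208.
8. A. Goldberg and R. Tarjan, "Finding Minimum-Cost Circulations by Successive Approximation," *Mathematics of Operations Research* 15 (1990), 430-466.
9. D. Goldfarb and J. Hao, "Polynomial-Time Primal Simplex Algorithms for the Minimum Cost Network Flow Problem," *Algorithmica* 8 (1992), 145-160.
10. T. Hansen, H. Kaplan, and U. Zwick, "Dantzig's Pivoting Rule for Shortest Paths, Deterministic MDPs, and Minimum Cost to Time Ratio Cycles," *Proceedings of SODA* (2014), 847-860.
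11. V. King, S. Rao, and R. Tarjan, "A Faster Deterministic Maximum Flow Algorithm," *Journal of Algorithms* 17 (1994), 447-474.
12. K. Kukharenko and L. Sanità, "On the Number of Degenerate Simplex Pivots," arXiv:2311.15799 (2023).
13. J. Orlin, "A Polynomial Time Primal Network Simplex Algorithm for Minimum Cost Flows," *Mathematical Programming* 78 (1997), 109-129.
14. S. Phillips and J. Westbrook, "On-Line Load Balancing and Network Flow," *Algorithmica* 21 (1998), 245-261.
15. T. Radzik and A. Goldberg, "Tight Bounds on the Number of Minimum-Mean Cycle Cancellations and Related Results," *Algorithmica* 11 (1994), 226-242.
16. R. Tarjan, "Efficiency of the Primal Network Simplex Algorithm for the Minimum-Cost Circulation Problem," *Mathematics of Operations Research* 16 (1991), 272-291.
17. R. Tarjan, "Dynamic Trees as Search Trees via Euler Tours, Applied to the Network Simplex Algorithm," *Mathematical Programming* 78 (1997), 169-177.
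18. N. Zadeh, "A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms," *Mathematical Programming* 5 (1973), 255-266.
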